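# A Short Proof that Probabilistic Lists and Read-Once Trees are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aiello and Mihail [AM91] showed that probabilistic decision lists, and probabilistic decision trees in which no variable occurs twice, can be learned in polynomial time from uniform random examples. We give one short and complete proof for both classes. It rests on a single observation: from a frequency with two or more variables, some variable can be deleted without decreasing the magnitude of the Fourier coefficient. A standard greedy search therefore finds all large coefficients, and no part of the tree has to be identified. For lists, the number of examples drops from polynomial to logarithmic in the number of variables.

## 1 Introduction

A familiar method in data mining finds all frequently bought sets of items by growing them one item at a time [AS94]. It works because a frequent set stays frequent when an item is removed, and it needs no model of the customers. We show that the large Fourier coefficients of a read-once decision tree can be found in the same way, with no model of the tree.

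Our setting is that of *probabilistic concepts* [KS90]. An unknown function $p$ maps the $n$-cube to $[0,1]$. The learner sees uniformly random points $x$, each labeled 1 with probability $p(x)$ and 0 otherwise, and has to approximate $p$. The main result of Aiello and Mihail is that polynomial time suffices when $p$ is a decision list or, more generally, a read-once decision tree [AM91, Theorems 3.6 and 3.10]. We prove this result in full, with a different algorithm: Theorem 3.6 below.

Following Linial, Mansour, and Nisan [LMN89], both proofs estimate Fourier coefficients, and the difficulty is to decide which ones to estimate. Aiello and Mihail compute the spectrum of a list and bound its tail in terms of depth. They then recover the variables near the top of the list from the coefficients of orders one and two. These variables cannot always be recovered exactly, so the recovered set is sandwiched between two initial segments of the list, and a further estimate accounts for the gap. For trees one such set is needed for every path. That case is sketched, and it depends on three more lemmas stated without proof.

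The present proof needs no decay with depth, no recovery of paths, no sandwich, and no separate case for lists. Everything that it uses about trees is in Lemma 3.2, whose proof takes a few lines.

The tools have earlier sources. Part (a) of Lemma 3.2, and its use to discard small coefficients, are due to Kushilevitz and Mansour [KM93], who locate the large coefficients with membership queries. Part (b) is a weak consequence of the description of the spectrum in [AM91, Lemmas 3.2, 3.7, 3.8], and we prove it directly. The search is essentially that of Kalai and Teng [KT08] (see also [KST09]). They learn arbitrary trees under randomly perturbed product distributions, where the perturbation is what makes the search succeed. The condition in part (b) is a quantitative relative of the staircase property of Abbe et al. [ABBBN21], whose learning theorem assumes a sparse spectrum with nonzero coefficients bounded away from zero. Our contribution is to notice that this one inequality lets the search replace the structural analysis of [AM91].

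In related work, Schapire [S94] learns probabilistic read-once formulas, and Hancock [H93] studies trees with boundedly many occurrences of each variable. We have not compared our argument in detail with the proofs in these two papers.

Section 2 fixes the model, and Section 3 contains the whole proof. Section 4, which the main theorem does not need, reduces the number of examples. Section 5 concludes.

## 2 Preliminaries

We write the cube as $\{-1,1\}^n$. Expectations over $x$ are uniform, and $0<\epsilon,\delta<1$.

- A *concept* is a function $p:\{-1,1\}^n\to[0,1]$.
- An *example* of $p$ is a pair $(x,y)$, where $x$ is uniform, $y\in\{0,1\}$, and $\Pr[y=1\mid x]=p(x)$.
- For $S\subseteq[n]$ let $\chi_S(x)=\prod_{i\in S}x_i$. The *Fourier coefficient* of $p$ at the frequency $S$ is $a(S)=E[p\chi_S]=E[y\chi_S(x)]$.

**Definition 2.1** [As in [AM91]] *A class of concepts is* learnable in polynomial time in the uniform model *if some algorithm, given $n,\epsilon,\delta$ and independent examples of any $p$ in the class, runs in time polynomial in $n$, $\epsilon^{-1}$ and $\log\delta^{-1}$, and with probability at least $1-\delta$ outputs $\tilde p$ such that $E|p-\tilde p|\le\epsilon$.*

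We use two standard facts. First, the $\chi_S$ form an orthonormal basis. Thus $p=\sum_S a(S)\chi_S$ and $\sum_S a(S)^2=E[p^2]\le1$. Moreover, for any $\tilde p=\sum_S b(S)\chi_S$, Cauchy–Schwarz and Parseval give

$$\big(E|p-\tilde p|\big)^2\le\sum_S\big(a(S)-b(S)\big)^2. \tag{1}$$

Second, given independent examples $(x^1,y^1),\dots,(x^m,y^m)$, put $\tilde a(S)=\frac1m\sum_t y^t\chi_S(x^t)$. This is an average of independent variables in $[-1,1]$ with mean $a(S)$. For each fixed $S$ and $\tau>0$, Hoeffding's inequality [H63] gives

$$\Pr\big[\,|\tilde a(S)-a(S)|>\tau\,\big]\le2e^{-m\tau^2/2}. \tag{2}$$

## 3 Probabilistic Decision Lists and Read-Once Decision Trees

**Definition 3.1** *In a* probabilistic decision tree, *each internal node is labeled by a variable and has two outgoing edges, labeled $-1$ and $1$. Each leaf $\lambda$ carries a number $p_\lambda\in[0,1]$. An input $x$ descends from the root along the edges that agree with it, and $p(x)$ is the number at the leaf it reaches. The tree is* read-once *if each variable labels at most one node. A* probabilistic decision list *is a read-once tree whose internal nodes lie on one path.*

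Read-once trees are called trees with a single occurrence per literal in [AM91]. They have at most $n+1$ leaves.

We need to know that the large coefficients suffice to approximate $p$, and that they can be found. These are the roles of the two parts of the next lemma.

**Lemma 3.2** *Let $p$ be a read-once probabilistic decision tree. Then:*

**(a)** $\sum_S|a(S)|\le n+1$.

**(b)** *Every $S$ with $|S|\ge2$ has an element $u$ such that $|a(S\setminus\{u\})|\ge|a(S)|$.*

PROOF. Let $P_\lambda$ be the set of variables on the path to the leaf $\lambda$, and let $s_{\lambda,i}$ be the value that this path requires of $x_i$. Then $p=\sum_\lambda p_\lambda\prod_{i\in P_\lambda}\frac{1+s_{\lambda,i}x_i}{2}$. Multiplying out,

$$a(S)=\sum_{\lambda:\,S\subseteq P_\lambda}p_\lambda\,2^{-|P_\lambda|}\prod_{i\in S}s_{\lambda,i}. \tag{3}$$

Each leaf contributes to $2^{|P_\lambda|}$ coefficients, and at most $2^{-|P_\lambda|}$ in magnitude to each. This proves (a).

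For (b) we may assume $a(S)\ne0$. By (3), $S$ lies on a path, so it contains variables $u$ and $v$ with $u$ above $v$. Since $v$ labels only one node, every path containing $v$ also contains $u$, and all these paths require the same value $s$ of $x_u$. Both $S$ and $S\setminus\{u\}$ contain $v$. Hence their sums (3) range over the same leaves, and $a(S)=s\cdot a(S\setminus\{u\})$. □

**Remark 3.3** The choice of $u$ matters. The list "if $x_1=-1$ then $\frac12$, else if $x_2=-1$ then $0$, else $1$" equals $\frac12+\frac14x_2+\frac14x_1x_2$. The frequency $\{1,2\}$ can be reached from $\{2\}$ but not from $\{1\}$. The algorithm tries all extensions, so it never has to know which order is right.

**ALGORITHM 1** (with parameters $\tau$ and $m$)

1. Draw $m$ examples. Let $F$ be empty, and put all sets of size at most one in a queue.
2. While the queue is nonempty, remove a set $S$ and *test* it by computing $\tilde a(S)$. If $|\tilde a(S)|\ge2\tau$, add $S$ to $F$ and enqueue every set $S\cup\{i\}$ not enqueued before. If ever $|F|>\tau^{-2}$, abort and output 0.
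3. Output $\tilde p=\sum_{S\in F}\tilde a(S)\chi_S$.

Every run makes at most $n+1+n\tau^{-2}$ tests, each costing $O(nm)$ operations. The values of $\tilde p$ may be clipped to $[0,1]$, which cannot increase the error. Let $b(S)$ denote the coefficients before clipping, so that $b(S)=\tilde a(S)$ for $S\in F$ and $b(S)=0$ otherwise.

Call a run *accurate* if $|\tilde a(S)-a(S)|\le\tau$ for every tested $S$.

**Claim 3.4** *An accurate run does not abort, and $|a(S)-b(S)|\le\min\{|a(S)|,3\tau\}$ for every $S\subseteq[n]$.*

PROOF. If $S\in F$, then $|a(S)|\ge\tau\ge|a(S)-\tilde a(S)|$. This gives the bound for such $S$. Since $\sum_S a(S)^2\le1$, it also shows that $|F|$ never exceeds $\tau^{-2}$.

If $S\notin F$, the error is $|a(S)|$. So it remains to show that every $S$ with $|a(S)|\ge3\tau$ enters $F$, which we do by induction on $|S|$. If $|S|\le1$, then $S$ is enqueued at the start. Otherwise, by Lemma 3.2(b) and induction, some $S\setminus\{u\}$ enters $F$, so again $S$ is enqueued. When it is tested, $|\tilde a(S)|\ge3\tau-\tau=2\tau$, so it enters $F$. □

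**Claim 3.5** *Let $\tau=\epsilon^2/(3(n+1))$ and $m=\lceil2\tau^{-2}\ln(2^{n+1}/\delta)\rceil$. Then $E|p-\tilde p|\le\epsilon$ with probability at least $1-\delta$.*

PROOF. By (2) and a union bound over all $2^n$ sets, the run is accurate with probability at least $1-\delta$. In that case (1), Claim 3.4 and Lemma 3.2(a) give

$$\big(E|p-\tilde p|\big)^2\le\sum_S\big(a(S)-b(S)\big)^2\le3\tau\sum_S|a(S)|\le3\tau(n+1)=\epsilon^2.\qquad\square$$

Both $\tau^{-1}$ and $m$ are polynomial in $n$, $\epsilon^{-1}$ and $\log\delta^{-1}$, so we have proved:

**Theorem 3.6** [Theorems 3.6 and 3.10 of [AM91]] *Read-once probabilistic decision trees, and in particular probabilistic decision lists, are learnable in polynomial time in the uniform model.*

## 4 Generalizations

The tree entered the analysis only through Lemma 3.2. Also, the union bound over all $2^n$ sets was wasteful. As in [KT08], it is enough to cover the sets that an accurate run could test.

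**Theorem 4.1** *Let $L\ge1$, and let $p$ be any concept that satisfies $\sum_S|a(S)|\le L$ and property (b) of Lemma 3.2. Algorithm 1 with $\tau=\epsilon^2/(3L)$ learns $p$ from $O\big(L^2\epsilon^{-4}\log\frac{2nL}{\epsilon\delta}\big)$ examples, in time polynomial in $n$, $L$, $\epsilon^{-1}$ and $\log\delta^{-1}$.*

PROOF. Let $C$ consist of the sets of size at most one, together with all sets $S\cup\{i\}$ such that $|a(S)|\ge\tau$. This family does not depend on the examples, and $|C|\le n+1+n\tau^{-2}\le3n\tau^{-2}$ for any $\tau\le1$. Take

$$m=\big\lceil2\tau^{-2}\ln(6n\tau^{-2}/\delta)\big\rceil. \tag{4}$$

By (2), with probability at least $1-\delta$ all coefficients indexed by $C$ are estimated to within $\tau$. In that event any member of $C$ that enters $F$ has $|a(S)|\ge\tau$, so its extensions also belong to $C$. By induction only members of $C$ are tested, and the run is accurate. Now (1) and Claim 3.4 give $(E|p-\tilde p|)^2\le3\tau L=\epsilon^2$. □

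For lists, the threshold can be chosen independently of $n$.

**Theorem 4.2** *Algorithm 1 with $\tau=\epsilon^2/9$ learns probabilistic decision lists in polynomial time from $O\big(\epsilon^{-4}\log\frac{2n}{\epsilon\delta}\big)$ examples.*

PROOF. With $m$ as in (4), the run is again accurate with probability at least $1-\delta$. Choose the integer $d$ with $2\epsilon^{-2}\le2^d<4\epsilon^{-2}$. Let $J$ consist of the first $d$ variables of the list, or all of them if the list is shorter. Outside a set of measure at most $2^{-d}$, the concept $p$ agrees with a concept $q$ that depends only on $J$. Parseval's identity for $p-q$ gives $\sum_{S\not\subseteq J}a(S)^2\le2^{-d}$. Applying Claim 3.4 with the bound $3\tau$ for $S\subseteq J$ and the bound $|a(S)|$ for all other $S$, we get

$$\sum_S\big(a(S)-b(S)\big)^2\le9\tau^2\,2^d+2^{-d}\le\tfrac49\epsilon^2+\tfrac12\epsilon^2<\epsilon^2.$$

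The theorem follows from (1). □

By comparison, the algorithm for lists in [AM91] draws more than $n^2\epsilon^{-4}$ examples in its first stage alone.

## 5 Summary and Open Problems

Expanding a read-once tree over its leaves shows both that its large Fourier coefficients approximate it and that they can be reached one variable at a time. The theorem of Aiello and Mihail follows from these two facts.

Lemma 3.2(b) can fail once a variable occurs twice, as $(1+x_1x_2)/2$ shows. It would be interesting to have an equally short treatment of trees with boundedly many occurrences of each variable, perhaps by adding several variables at each step. Our argument does not address the distribution-free question raised in [AM91].

## References

[ABBBN21] E. Abbe, E. Boix-Adsera, M. Brennan, G. Bresler, and D. Nagaraj, "The Staircase Property: How Hierarchical Structure Can Guide Deep Learning", *NeurIPS*, 2021. arXiv:2108.10573.

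[AM91] W. Aiello and M. Mihail, "Learning the Fourier Spectrum of Probabilistic Lists and Trees", *Proc. of the 2nd ACM-SIAM Symposium on Discrete Algorithms*, 1991.

[AS94] R. Agrawal and R. Srikant, "Fast Algorithms for Mining Association Rules", *Proc. of the 20th Conference on Very Large Data Bases*, 1994.

[H63] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables", *Journal of the American Statistical Association*, 58, 1963, pp 13-30.

[H93] T. R. Hancock, "Learning kμ Decision Trees on the Uniform Distribution", *Proc. of the 6th Conference on Computational Learning Theory*, 1993, pp 352-360.

[KM93] E. Kushilevitz and Y. Mansour, "Learning Decision Trees Using the Fourier Spectrum", *SIAM Journal on Computing*, 22(6), 1993, pp 1331-1348.

[KS90] M. Kearns and R. E. Schapire, "Efficient Distribution-Free Learning of Probabilistic Concepts", *Proc. of the 31st IEEE Symposium on Foundations of Computer Science*, 1990, pp 382-391.

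[KST09] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng, "Learning and Smoothed Analysis", *Proc. of the 50th IEEE Symposium on Foundations of Computer Science*, 2009.

[KT08] A. T. Kalai and S.-H. Teng, "Decision Trees are PAC-Learnable from Most Product Distributions: A Smoothed Analysis", 2008. arXiv:0812.0933.

[LMN89] N. Linial, Y. Mansour, and N. Nisan, "Constant Depth Circuits, Fourier Transform, and Learnability", *Proc. of the 30th IEEE Symposium on Foundations of Computer Science*, 1989, pp 574-579.

[S94] R. E. Schapire, "Learning Probabilistic Read-Once Formulas on Product Distributions", *Machine Learning*, 14, 1994.
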